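# Markov Coarse Correlated Equilibria Can Be Exponentially Harder to Learn in Aggregative Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Mu and Chen give a bound of $\widetilde O(SA_{\max}T^5/\epsilon^2)$ episodes for learning a coarse correlated equilibrium (CCE) in aggregative Markov games (AMGs). Their model allows state-dependent action sets and unrestricted transitions. This paper asks how far the factor $SA_{\max}$ can be reduced when each agent has a choice in few states. We construct AMGs with $\Theta(S)$ agents and horizon $\mathrm{polylog}(S)$ in which every agent has a choice at exactly one state. For $A_{\max}\le S/2$ and $2/S\le\epsilon\le1/\mathrm{polylog}(S)$, learning a *Markov* $\epsilon$-CCE of these games takes $\widetilde\Omega(SA_{\max}/\epsilon^2)$ episodes, even for a centralized learner with a simulator. In contrast, we give a decentralized algorithm, using a shared random seed, that learns a *non-Markov* $\epsilon$-CCE of any Markov game in $\widetilde O(MT^5/\epsilon^2)$ episodes. Here $M$ is the largest number of state-action pairs at which one agent has a choice. On a single family of games, the two tasks therefore take $S/\mathrm{polylog}(S)$ episodes at least and $\mathrm{polylog}(S)$ episodes at most, respectively.

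**Index Terms:** aggregative Markov games, coarse correlated equilibrium, Markov policies, lower bounds, sample complexity

## I. Introduction

A large multi-agent system may have many states even though each participant makes few decisions. A trader may take part in one market, and a fisherman may hold a licence for one fishing ground. A scalable learning algorithm should pay for the size of an individual agent's problem, and as little as possible for the size of the system.

For coarse correlated equilibria (CCE) of Markov games, V-learning achieves this for actions [3]–[5]. It needs $\widetilde O(SA_{\max}T^5/\epsilon^2)$ episodes, where $S$ is the number of states per step, $A_{\max}$ is the largest individual action set, and $T$ is the horizon. Huang, Mu and Chen [1] state the same rate for aggregative Markov games (AMGs), and their sequel with aggregate feedback keeps it [2]. All these algorithms output a non-Markov "certified" policy [6]. Markov CCE can also be learned [7], in $\widetilde O(S^2A_{\max}T^6/\epsilon^2)$ episodes [8], [9], which suggests that a Markov output costs only polynomially more.

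The model of [1] lets action sets vary with the state, but its bound keeps only their maximum size. Let $M$ be the largest number of state-action pairs at which a single agent has a choice. It can equal $2$ while $S$ is huge. The standard lower bound $\Omega(SA_{\max}T^3/\epsilon^2)$ [10] comes from one agent who acts throughout the state space, so it says nothing about this regime. This raises the following question:

**Must agents pay for the states in which they have no choice?**

The answer depends on whether the output has to be Markov.

- **For Markov outputs they must.** We construct AMGs with $\Theta(S)$ agents, $T=\mathrm{polylog}(S)$ and one decision state per agent, in which a Markov $\epsilon$-CCE requires $\widetilde\Omega(SA_{\max}/\epsilon^2)$ episodes or simulator calls. This holds for $A_{\max}\le S/2$ and $2/S\le\epsilon\le 1/\mathrm{polylog}(S)$ (Theorem III.1).
- **For non-Markov outputs they need not.** If the agents share a random seed during learning, $\widetilde O(MT^5/\epsilon^2)$ episodes suffice, with no dependence on $S$ (Theorem IV.1). This improves on [1]–[5] when $M\ll SA_{\max}$.
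- **The gap is exponential**, already when every agent makes one binary decision (Corollary IV.2). To our knowledge, this is the first superpolynomial separation between the two sample complexities in finite-horizon games with online or simulator access.

The closest hardness results concern other policy classes: stationary policies in discounted games [7], [11], and mixtures of few product policies [12]. A Markov CCE in our sense may vary with the step and may correlate the agents freely at each state. Upper bounds in terms of a player's own decision points are known for extensive-form games with perfect recall [13]. There, different histories of a player count as different decision points.

**Paper Organization:** Section II fixes the model and states two cited results. Section III presents the lower bound, Section IV presents the algorithm, and Section V concludes. Full proofs are in the appendices.

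## II. Preliminaries

**Markov game.** We use the model of [1]. There are $N$ agents, $T$ steps, finite state spaces $\mathcal S^1,\dots,\mathcal S^T$ that we treat as disjoint, and a fixed initial state $s^1$. At state $s$, agent $i$ picks $a_i\in\mathcal A_i(s)$ and receives $r_i(s,\boldsymbol a)\in[0,1]$. The law of the next state depends on $(s,\boldsymbol a)$. Put $S=\max_t|\mathcal S^t|$, $A_{\max}=\max_{i,s}|\mathcal A_i(s)|$, and
$$
\mathcal D_i=\{s:|\mathcal A_i(s)|\ge2\},\qquad M=\max_i\sum_{s\in\mathcal D_i}|\mathcal A_i(s)|.
$$
The sum runs over all steps, so $M$ can be as large as $TSA_{\max}$.

**Aggregative Markov game.** The game is an AMG if $r_i$ depends on $\boldsymbol a_{-i}$ only through an aggregate $\sigma(\boldsymbol a_{-i})$. As in [1], [2], transitions are unrestricted.

**Policies and CCE.** A correlated policy chooses joint actions from the history and a shared random seed. It is *Markov* if at each state $s$ the joint action is drawn afresh from a distribution $\pi(\cdot\mid s)$, which need not be a product.

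**Definition II.1.** A correlated policy is an *$\epsilon$-CCE* if no agent can raise its expected total reward from $s^1$ by more than $\epsilon$ by switching to a policy of its own. That policy may depend on the history, but not on the seed.

**Learning.** A learner plays $K$ episodes and then outputs a policy, with no further access to the game. A *simulator call* returns one transition from a state and joint action of the learner's choice.

**Two cited results.** All Lipschitz constants refer to the sup norm. The first result is due to Babichenko [14], building on [15].

**Theorem II.2.** There are constants $\lambda\ge1$ and $\alpha,c_0\in(0,1)$ such that the following holds for all large $n$. Suppose that for every $\lambda$-Lipschitz $f:[0,1]^n\to[0,1]^n$, a randomized algorithm finds $\xi$ with $\|f(\xi)-\xi\|_\infty\le\alpha$ with probability at least $1/30$. Then it makes at least $2^{c_0n}$ evaluations of $f$ in the worst case.

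The constant $1/30$ is immaterial, since one evaluation checks a candidate.

**Theorem II.3** ([16], [17, Thm. 3.2]). Consider $L$ rounds of an $A$-armed bandit with adaptively chosen gains in $[0,1]$. Exp3.P, tuned for confidence $p'$, has realized regret at most $5.15\sqrt{LA\ln(A/p')}$ with probability at least $1-p'$.

## III. A Lower Bound for Markov CCE in AMGs

### A. Design Ideas

The game contains $2^m$ states called *cells*. Each belongs to its own agent and hides a good action. An approximate equilibrium directly constrains only the cells that are reached with noticeable probability, so it seems that a learner could ignore most of them.

We prevent this by adding $\mathrm{poly}(m)$ agents whose incentives make them *find a badly played cell and send the play there*. They fix its address bit by bit, by the method of conditional expectations [18]. Simulating a circuit through incentives is a familiar device [19], [7]. The search works because a Markov policy plays a cell in the same way whether the cell is sampled at random or targeted.

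The obstacle is ties. The learner can keep each comparison balanced, so that the address stays random and no cell is targeted. No continuous rule breaks all ties. We therefore run many searches in parallel and break their ties jointly, by iterated rounding in the spirit of [20]. The rounding direction is the displacement $f(\xi)-\xi$ of a hard Brouwer function. The rounding can stall only at approximate fixed points of $f$, which the learner cannot find.

### B. Game Description

Fix $m$, $A$ and $\epsilon$, and set
$$
n=\lceil 5m/c_0\rceil,\quad B=22mn,\quad \kappa=\frac{\alpha^2}{64B},\quad \eta=\frac\kappa n,\quad \delta=\frac\kappa B,\quad R=\Big\lceil\frac B{32\kappa}\Big\rceil,
$$
$$
\Lambda=\frac{3\lambda B^2}\eta,\quad Q=\Big\lceil\frac{5B\Lambda}\delta\Big\rceil,\quad J=mB(R+3)+B,\quad \Delta=\epsilon JBQ^4 .
$$
Choose an absolute constant $C$ with $4JBQ^4\le m^C$ for all large $m$. Then $\Delta\le1/4$ whenever $\epsilon\le m^{-C}$.

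The unknowns of the game are a $\lambda$-Lipschitz map $f:[0,1]^n\to[0,1]^n$ and a good action $b_x\in[A]$ for every cell $x\in\{0,1\}^m$. Given a Markov policy, let $\mu(x)$ be the probability that it plays $b_x$ at $x$. Let $\bar\mu$ be the average of $\mu$ over all cells.

**Rounding map.** Let $\operatorname{clip}$ be the projection onto $[0,1]$, and let $\phi(v)=\operatorname{clip}(4v-\frac32)$. For $y\in[0,1]^B$, put $w_j=(\frac14-|y_j-\frac12|)_+$. Lay intervals $I_1,\dots,I_B$ of lengths $w_1,\dots,w_B$ end to end, starting at $0$. Define the $B\times n$ matrix $Z$ by $Z_{jk}=|I_j\cap[k-1,k]|$, and set
$$
z=Z^\top(\mathbf 1-2y),\qquad \xi_k(y)=\operatorname{clip}\Big(\frac12+\frac{z_k}{2\eta}\Big),
$$
$$
d(y)=f(\xi(y))-\xi(y),\qquad H(y)=y+Z\,d(y).
$$
Since $|H_j(y)-y_j|\le w_j$, the map $H$ sends $[0,1]^B$ into itself.

**Circuit.** A gate $g$ has at most $B$ earlier gates as inputs. It maps their values $y$ to a number $h_g(y)\in[0,1]$. For an *arithmetic* gate, $h_g$ is a fixed function. A *lookup* gate is specified by a distribution $\nu_g(y)$ on cells with independent bits, and $h_g(y)=\mathbb E_{x\sim\nu_g(y)}\mu(x)$.

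For each bit $l\in[m]$ and each search $j\in[B]$, the circuit has the following gates.

1. Lookup gates $\mathsf L(l,j,c)$ for $c\in\{0,1\}$. Their inputs are the gates $\mathsf G(l',j,R)$ with $l'<l$, whose values we call $y_{l'}$. Bit $l'<l$ is Bernoulli$(\phi(y_{l'}))$, bit $l$ equals $c$, and later bits are uniform.
2. An arithmetic gate $\mathsf G(l,j,0)$. It maps the values $y_0,y_1$ of these two lookups to $\operatorname{clip}(\frac12+10m(y_0-y_1))$.
3. Arithmetic gates $\mathsf G(l,j,r)$ for $1\le r\le R$, called *rounding gates*. Each applies $H_j$ to the values of $\mathsf G(l,1,r-1),\dots,\mathsf G(l,B,r-1)$.

Each search ends with a lookup gate $\mathsf F(j)$. Its inputs are $\mathsf G(l,j,R)$ for $l\in[m]$, and bit $l$ is Bernoulli$(\phi(y_l))$. The circuit has $J$ gates and depth $m(R+2)+1$. No lookup gate is an input of a lookup gate.

**States.** The game has an initial vertex, a vertex for each gate and each cell, and terminal vertices $+$, $-$, $\bot$, and $\top_g$ for each arithmetic gate $g$. Let $T=m(R+2)+4$. Gates are played at steps $2,\dots,T-2$ in order of decreasing depth, cells at step $T-1$, and terminals at step $T$. A vertex entered early waits until its step, with no choices and no rewards.

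**Agents.** Cell $x$ has one agent, with action set $[A]$. Gate $g$ has an agent $(g,u,q)$ with action set $\{0,1\}$ for every input $u$ of $g$ and every $q\in[Q]$. At all other states an agent has a single action. The *report* at $g$ is the vector $\hat Y_g$ with entries
$$
\hat Y_{g,u}=\frac1Q\sum_{q=1}^Qa_{g,u,q}.
$$

**Transitions.** The initial vertex leads to a uniformly random gate. From gate $g$, the play moves as follows.

- With probability $1-1/Q$, the gate is *evaluated*. A lookup gate then leads to a cell drawn from $\nu_g(\hat Y_g)$. An arithmetic gate leads to $\top_g$ with probability $h_g(\hat Y_g)$, and otherwise to $\bot$.
- For each input $u$, the play moves to gate $u$ with probability $\hat Y_{g,u}/(BQ)$.
- With the remaining probability, the play moves to $\bot$.

At cell $x$, action $a$ leads to $+$ with probability $\frac12+\Delta\,\mathbb I[a=b_x]$, and otherwise to $-$.

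**Rewards.** Every agent receives $\frac12$ at every terminal, with two exceptions.

- Cell agents, and agents $(g,u,q)$ with $u$ a lookup gate, receive $1$ at $+$ and $0$ at $-$.
- Agents $(g,u,q)$ with $u$ an arithmetic gate receive $\frac12+\Delta$ at $\top_u$.

In addition, agent $(g,u,q)$ receives $\Delta q/(BQ^3)$ for playing $0$ at $g$. All other rewards are zero. Rewards depend only on the state and the agent's own action, so the game is an AMG for every aggregator.

### C. Theoretical Guarantees

**Theorem III.1** (Sample complexity of Markov CCE). Let $m$ be sufficiently large, $2\le A\le2^m$, and $2^{-m}\le\epsilon\le m^{-C}$. The games above have
$$
2^m\le S,N\le2^{m+1},\qquad T\le m^C,\qquad M=A_{\max}=A,
$$
and each agent has a choice at exactly one state. Suppose a learner outputs a Markov $\epsilon$-CCE with probability at least $2/3$ on each of these games, using $K$ episodes and simulator calls in total. Then
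$$
K\ge\frac{SA_{\max}}{m^{3C}\epsilon^2}.
$$
This holds even if the learner controls all agents and knows the rewards.

*Proof sketch:* The details are in Appendix A.

*Step 1 (Rounding).* Away from approximate fixed points of $f$, iterating $H$ leaves fewer than $22n$ searches undecided on a given bit.

*Step 2 (Simulation).* Every Markov $\epsilon$-CCE evaluates the circuit with error $\delta$ per gate.

*Step 3 (Finding a cell).* Since $B=22mn$, some search decides all $m$ bits. It targets a cell that is played hardly better than average, and that cell must be played well.

*Step 4 (Conclusion).* The learner must either play most cells well or find an approximate fixed point. Both tasks need many samples.

*Key Lemmas:* For a Markov policy $\pi$, define the *value* of gate $g$ as $Y_g=\mathbb E_{\pi(\cdot\mid g)}h_g(\hat Y_g)$. Let $Y_g^{\rm in}$ be the vector of values of its inputs. Say that $\pi$ *exposes* $f$ if, at some rounding gate $g$, we have $\|d(\hat Y_g)\|_\infty\le\alpha$ with probability at least $1/2$.

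**Lemma III.2** (Rounding). The maps $d$ and $H$ are $\Lambda$-Lipschitz. Suppose $y^0,\dots,y^R\in[0,1]^B$ satisfy $\|y^{r+1}-H(y^r)\|_\infty\le\delta$ and $\|d(y^r)\|_\infty>\alpha/2$ for all $r<R$. Then:

(a) if $|y^0_j-c|\le\delta$ with $c\in\{0,1\}$, then $\phi(y^R_j)=c$;

(b) fewer than $22n$ indices $j$ have $\phi(y^R_j)\notin\{0,1\}$.

**Lemma III.3** (Simulation). In a Markov $\epsilon$-CCE, every gate satisfies
$$
\mathbb E\|\hat Y_g-Y_g^{\rm in}\|_\infty\le\delta/\Lambda,\qquad |Y_g-h_g(Y_g^{\rm in})|\le\delta .
$$

**Lemma III.4** (Most cells are played well). A Markov $\epsilon$-CCE that does not expose $f$ has $\bar\mu\ge0.9$.

**Lemma III.5** (Cost of learning the cells). Fix $f$, and draw the $b_x$ independently and uniformly. If $K\le10^{-6}\,2^mA/\Delta^2$, the Markov policy output by any learner has $\mathbb E\bar\mu\le0.54$.

## IV. Decentralized CCE Learning Without the State Factor

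### A. Algorithmic Design Ideas

A sharper analysis of V-learning cannot remove $S$. Suppose one binary choice leads uniformly into one of two sets of $S/2$ states, and only one set pays a reward. V-learning passes no information back to that choice until some state is visited twice, which takes $\Omega(\sqrt S)$ episodes.

We keep the stages of [5], [1] and the certified policy of [6], and make three changes.

1. Stored value estimates are replaced by fresh rollouts from a random step, as in [21]. No estimation error then accumulates at states where an agent has no choice.
2. An agent adds optimism only at its own decision states.
3. The first stage is $T$ times *longer* than the second. This lets the certified policy use the current policy during the first stage, while every sample still has total weight at most $1+1/T$.

### B. Algorithm Description

Each episode *updates* one state. The updates of a state are divided into stages of lengths
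$$
L_1=T^2,\qquad L_2=T,\qquad L_{\ell+1}=\lfloor(1+1/T)L_\ell\rfloor\quad(\ell\ge2).
$$
At each $s\in\mathcal D_i$, agent $i$ runs a fresh copy of Exp3.P in every stage. Its confidence parameter is $e^{-\iota}$, where $\iota=\ln(4NMK/p)$ and $p$ is the allowed failure probability. Let $\pi^k$ be the product of the agents' distributions at the start of episode $k$.

Let $\mathcal L^k(s)$ be the set of episodes in the last stage of $s$ completed before episode $k$. If no stage is complete, put $\mathcal L^k(s)=\{k\}$. Define $\beta_i^k(s)=0$ for $s\notin\mathcal D_i$. For $s\in\mathcal D_i$, put $\beta_i^k(s)=1$ if no stage is complete, and otherwise
$$
\beta_i^k(s)=\min\Big\{1,\ 18\sqrt{|\mathcal A_i(s)|\,\iota/|\mathcal L^k(s)|}\Big\}.
$$

The *certified policy* $\bar\pi^k$ carries an index, initially $k$. When it arrives at $s^t$ with index $k_t$, it draws $k_{t+1}$ uniformly from $\mathcal L^{k_t}(s^t)$ using the shared seed. It then plays $\pi^{k_{t+1}}(\cdot\mid s^t)$. Put $c_t=2T-t+1$.

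**Algorithm 1** (agent $i$). For $k=1,\dots,K$:

1. Draw $h=h_k$ uniformly from $[T]$ using the shared seed.
2. Play $\pi^k$ at steps $1,\dots,h$, and follow $\bar\pi^k$ from step $h+1$.
3. Set $G^{T+1}=0$. For $t=T,\dots,h+1$, with $\beta=\beta_i^{k_t}(s^t)$, set
$$G^t=\beta c_t+(1-\beta)(r_i^t+G^{t+1}).$$
4. Count one update of $s^h$. If $s^h\in\mathcal D_i$, give its bandit the gain $(r_i^h+G^{h+1})/(2T)$.

The output $\bar\pi$ draws $k$ uniformly from $[K]$ and follows $\bar\pi^k$.

By induction $G^t\in[0,c_t]$, so the gains lie in $[0,1]$. Agents observe only states and their own actions and rewards. Unlike in [1], they use the shared seed during learning as well as afterwards.

### C. Theoretical Guarantees

**Theorem IV.1** (Sample complexity of non-Markov CCE). There is an absolute constant $C'$ with the following property. Take any Markov game, $p\in(0,1)$ and $\epsilon\in(0,T]$. If $K\ge C'MT^5\iota/\epsilon^2$, then the output of Algorithm 1 is an $\epsilon$-CCE with probability at least $1-p$.

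*Proof sketch:* The mean of $G^t$ bounds the best-response value from above. Its excess over the value of $\bar\pi^k$ comes only from the agent's own bonuses. Summing that excess over updates loses a factor $1+1/T$ per step. Appendix B gives the details.

The factor $M/\epsilon^2$ cannot be improved, since one agent with an $M$-armed bandit already needs it [22]. Taking $A=2$ and $\epsilon=m^{-C}$ in the two theorems gives the separation.

**Corollary IV.2.** There are families of AMGs with $N=\Theta(S)$, one binary decision per agent, and $T,1/\epsilon\le\mathrm{polylog}(S)$, on which an $\epsilon$-CCE can be learned in $\mathrm{polylog}(S)$ episodes, while a Markov $\epsilon$-CCE requires $S/\mathrm{polylog}(S)$ episodes.

## V. Conclusion

In the model of [1], the factor $SA_{\max}$ can be replaced by the individual decision size $M$ if agents share a seed and may output a non-Markov policy. For Markov outputs it remains necessary up to polylogarithmic factors, even with one decision state per agent. Since $N=\Theta(S)$ in our games, a Markov output costs nearly linearly in the number of agents, while a non-Markov output costs only polylogarithmically.

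We did not optimize the exponent $C$. It remains open whether an exponential gap persists at constant horizon, or when transitions depend only on a scalar aggregate with few values. It is also open whether Theorem IV.1 can be achieved without a shared seed during learning.

## Appendix A. Proofs for Section III

*Proof of Lemma III.2.*

**Step 1: Lipschitz bounds.** The endpoints of $I_j$ are $B$-Lipschitz in $y$, so $Z_{jk}$ is $2B$-Lipschitz. The rows of $Z$ sum to at most $1/4$, and its columns sum to at most $1$. Hence $z$ has Lipschitz constant at most $2B^2+2\le3B^2$. It follows that $d$ has constant at most $(\lambda+1)3B^2/(2\eta)\le\Lambda$, and $H$ has constant at most $1+2Bn+\Lambda/4\le\Lambda$.

**Step 2: Part (a).** If $|y_j-c|\le1/4$, then $w_j=0$ and $H_j(y)=y_j$. Since $(R+1)\delta\le\frac1{32}+2\delta\le\frac14$, induction gives $|y^r_j-c|\le(r+1)\delta$ for all $r\le R$. Thus $\phi(y_j^R)=c$.

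**Step 3: A potential.** Let
$$
\Psi(y)=\sum_j\Big(\tfrac1{16}-(y_j-\tfrac12)^2\Big)_+=\sum_jw_j\big(\tfrac12-w_j\big).
$$
The map $H$ moves only coordinates in $[\frac14,\frac34]$, and it keeps them in that interval. Expanding the squares gives
$$
\Psi(H(y))-\Psi(y)=\langle z,d\rangle-\|Zd\|_2^2. \tag{1}
$$
If $z_k\ge\eta$, then $\xi_k=1$ and $d_k\le0$. If $z_k\le-\eta$, then $\xi_k=0$ and $d_k\ge0$. Otherwise $|z_kd_k|\le\eta$. Therefore $\langle z,d\rangle\le n\eta=\kappa$.

Now suppose $\Psi(y)\ge n/2$ and $|d_k|>\alpha/2$ for some $k$. Then $\sum_jw_j\ge n$, so the intervals $I_j$ cover $[k-1,k]$. Each has length at most $1/4$, so those contained in $[k-1,k]$ have total length at least $1/2$. For these $j$ we have $(Zd)_j=w_jd_k$. Hence $\|Zd\|_1\ge\alpha/4$, and
$$
\|Zd\|_2^2\ge\frac{\alpha^2}{16B}=4\kappa. \tag{2}
$$

**Step 4: Part (b).** The function $\Psi$ is $(B/2)$-Lipschitz, so an error of $\delta$ changes it by at most $\kappa$. By (1) and (2), the difference $\Psi(y^{r+1})-\Psi(y^r)$ is always at most $2\kappa$. It is at most $-2\kappa$ when $\Psi(y^r)\ge n/2$.

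Since $\Psi(y^0)\le B/16\le2\kappa R$, the potential falls below $n/2$ at some $r\le R$. From then on it stays below $n/2+2\kappa\le n$. An index with $\phi(y_j^R)\notin\{0,1\}$ has $|y_j^R-\frac12|<\frac18$, and so contributes more than $3/64$ to $\Psi(y^R)$. There are fewer than $64n/3<22n$ such indices. ∎

*Proof of Lemma III.3.*

**Step 1: Continuation values.** For an arithmetic gate $u$, let $E_u$ be the event that the episode ends at $\top_u$. For a lookup gate $u$, let $E_u$ be the event that the episode visits some cell $x$ and $b_x$ is played there. From any gate, the expected terminal reward of agent $(g,u,q)$ is $\frac12+\Delta\Pr(E_u)$.

Let $\psi_u$ be the probability of $E_u$ starting from gate $u$. Because the policy is Markov, $\psi_u$ does not depend on how $u$ was reached. For the same reason, $E_u$ has probability $Y_u$ given that $u$ is evaluated. Thus $|\psi_u-Y_u|\le1/Q$.

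**Step 2: Incentives.** If $g$ is evaluated, agent $(g,u,q)$ receives terminal reward exactly $\frac12$. This is because $g\ne u$ and the two gates are not both lookups.

Switching the agent's action from $0$ to $1$ therefore has two relevant effects. It moves probability $1/(BQ^2)$ from $\bot$ to $u$, and it forfeits the immediate reward. Whatever the other agents play, the net gain is
$$
\frac{\Delta}{BQ^2}\Big(\psi_u-\frac qQ\Big).
$$
Gate $g$ is reached with probability at least $1/J$. If $|\psi_u-q/Q|\ge1/Q$, the CCE condition implies that the agent plays its worse action with probability at most $\epsilon JBQ^3/\Delta=1/Q$.

**Step 3: Accuracy.** At most two values of $q$ have $|\psi_u-q/Q|<1/Q$. Hence
$$
\mathbb E\big|\hat Y_{g,u}-\lfloor Q\psi_u\rfloor/Q\big|\le3/Q,
\qquad\text{so}\qquad \mathbb E|\hat Y_{g,u}-Y_u|\le5/Q .
$$
Summing over the inputs gives $\mathbb E\|\hat Y_g-Y_g^{\rm in}\|_\infty\le5B/Q\le\delta/\Lambda$.

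The second claim follows because every $h_g$ is $\Lambda$-Lipschitz. Indeed, $\nu_g$ is $4m$-Lipschitz in total variation, the gates $\mathsf G(l,j,0)$ are $20m$-Lipschitz, and Lemma III.2 covers the rounding gates. ∎

*Proof of Lemma III.4.*

**Step 1: Lemma III.2 applies to every bit.** Let $y_j^{l,r}$ be the value of $\mathsf G(l,j,r)$. Lemma III.3 gives $\|y^{l,r+1}-H(y^{l,r})\|_\infty\le\delta$.

Suppose $\|d(y^{l,r})\|_\infty\le\alpha/2$ for some $r<R$. At $g=\mathsf G(l,1,r+1)$ we have $\mathbb E\|d(\hat Y_g)-d(y^{l,r})\|_\infty\le\delta\le\alpha/4$. By Markov's inequality the policy exposes $f$, contrary to assumption. So the hypotheses of Lemma III.2 hold for every $l$.

**Step 2: Conditional expectations barely increase.** Fix a search $j$ and put $\theta_l=\phi(y_j^{l,R})$. Let $e_l$ be the mean of $\mu(x)$ when the bits are independent, bit $l'\le l$ is Bernoulli$(\theta_{l'})$, and the other bits are uniform. Then $e_0=\bar\mu$. Let $e^{(c)}$ be the same mean with bit $l$ fixed to $c$, so that
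$$
e_{l-1}=\tfrac12\big(e^{(0)}+e^{(1)}\big),\qquad e_l=(1-\theta_l)e^{(0)}+\theta_le^{(1)}.
$$
By Lemma III.3, the value of $\mathsf L(l,j,c)$ is within $\delta\le1/(40m)$ of $e^{(c)}$. There are three cases.

- If $e^{(0)}-e^{(1)}>1/(10m)$, the value of $\mathsf L(l,j,0)$ exceeds that of $\mathsf L(l,j,1)$ by at least $1/(20m)$. Hence $y_j^{l,0}\ge1-\delta$. Lemma III.2(a) gives $\theta_l=1$, so $e_l\le e_{l-1}$.
- If $e^{(1)}-e^{(0)}>1/(10m)$, then symmetrically $\theta_l=0$ and $e_l\le e_{l-1}$.
- Otherwise $e_l\le e_{l-1}+1/(20m)$.

Thus $e_m\le\bar\mu+1/20$ for every search.

**Step 3: One search reaches a cell.** By Lemma III.2(b), fewer than $22mn=B$ searches have some $\theta_l\notin\{0,1\}$. Take a search $j$ with none, and let $x^*=(\theta_1,\dots,\theta_m)$. Then $\mu(x^*)=e_m\le\bar\mu+1/20$.

By Lemma III.3, evaluating $\mathsf F(j)$ leads to $x^*$ with probability at least $1-\delta$. So $x^*$ is reached with probability at least $(1-1/Q)(1-\delta)/J\ge1/(2J)$. Its agent gains at least $\Delta(1-\mu(x^*))/(2J)$ by always playing $b_{x^*}$. Therefore $1-\mu(x^*)\le2J\epsilon/\Delta\le1/20$, and $\bar\mu\ge0.9$. ∎

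*Proof of Lemma III.5.* We use the change-of-measure argument of [16]. Let $N_x$ count the transitions observed from cell $x$, and let $L=\lfloor40K/2^m\rfloor$. Since $\sum_xN_x\le K$, at most a fraction $1/40$ of the cells have $N_x>L$.

Fix $x$ and the good actions of all other cells. Stop the learner just before it would observe transition number $L+1$ from $x$. Let $F_a$ be the output probability of action $a$ at $x$, with $F_a=0$ if the learner is stopped.

Let $P_a$ be the law of this stopped experiment when $b_x=a$. Let $P_0$ be its law when every action at $x$ leads to $+$ with probability $\frac12$. If $N_{x,a}$ counts the plays of $a$ at $x$, the chain rule gives
$$
\mathrm{KL}(P_0\|P_a)=-\tfrac12\ln(1-4\Delta^2)\,\mathbb E_0N_{x,a}\le4\Delta^2\,\mathbb E_0N_{x,a}.
$$
We have $\sum_aF_a\le1$ and $\sum_aN_{x,a}\le L$. Pinsker's and Jensen's inequalities then give
$$
\mathbb E\big[\mu(x)\,\mathbb I[N_x\le L]\big]=\frac1A\sum_a\mathbb E_aF_a\le\frac1A+\sqrt{\frac{2\Delta^2L}A}\le0.51 .
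$$
Averaging over $x$ yields $\mathbb E\bar\mu\le0.51+1/40\le0.54$. ∎

*Proof of Theorem III.1.* The game has at most $2^m+2J+4$ vertices and at most $2^m+JBQ$ agents. This gives the size bounds for large $m$.

Suppose a learner succeeds with $K<SA/(m^{3C}\epsilon^2)$. For large $m$, this implies both $K\le10^{-6}\,2^mA/\Delta^2$ and $K\le2^{4m+1}$. Given oracle access to a $\lambda$-Lipschitz $f$, draw the $b_x$ uniformly and run the learner on the resulting game. An episode or simulator call evaluates at most one gate, so it costs at most one evaluation of $f$.

By Lemma III.5 and Markov's inequality, $\Pr(\bar\mu\ge0.9)\le0.6$. By Lemma III.4, the output exposes $f$ with probability at least $\frac23-0.6=\frac1{15}$.

Now draw one joint action from the output policy at each rounding gate $g$. Test the point $\xi(\hat Y_g)$ with one evaluation of $f$. With probability at least $1/30$, some tested point satisfies $\|f(\xi)-\xi\|_\infty\le\alpha$. The total number of evaluations is at most $K+J<2^{5m}\le2^{c_0n}$, which contradicts Theorem II.2. ∎

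## Appendix B. Proofs for Section IV

Fix an agent $i$ and drop its index. As in [1], $\mathbb P$ denotes expectation over the next state, and $\mathbb D_\pi$ denotes expectation over the joint action. All values vanish after step $T$.

For $s\in\mathcal S^t$, let $V^k(s)$ be the value of $\bar\pi^k$ started at $s$. Let $U^k(s)$ be the mean of $G^t$ along such a rollout. Both are determined before episode $k$. Define
$$
W^j(s,a)=\mathbb D_{a\times\pi^j_{-i}}(r+\mathbb PU^j)(s),\qquad
\bar U^k(s)=\operatorname*{avg}_{j\in\mathcal L^k(s)}\mathbb D_{\pi^j}(r+\mathbb PU^j)(s).
$$
Then
$$
U^k(s)=\bar U^k(s)+\beta^k(s)\big(c_t-\bar U^k(s)\big),\qquad
V^k(s)=\operatorname*{avg}_{j\in\mathcal L^k(s)}\mathbb D_{\pi^j}(r+\mathbb PV^j)(s). \tag{3}
$$
Backward induction gives $0\le V^k\le\bar U^k\le U^k\le c_t\le2T$.

Suppose a deviating agent is told the current index on arrival at each state, but not the index drawn there. The pair (state, index) is then a controlled Markov chain, with optimal value
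$$
V^{\star,k}(s)=\max_a\operatorname*{avg}_{j\in\mathcal L^k(s)}\mathbb D_{a\times\pi^j_{-i}}(r+\mathbb PV^{\star,j})(s)\le T-t+1 .
$$
This bounds the value of every history-dependent deviation from $\bar\pi^k$.

**Lemma B.1** (Optimism). With probability at least $1-p/2$, we have $V^{\star,k}(s)\le U^k(s)$ for all agents, episodes and states.

*Proof.* **Step 1: Regret in a stage.** Fix $s\in\mathcal D_i$ with $A=|\mathcal A_i(s)|$, and a stage of length $L$. If the stage is unfinished after $K$ episodes, pad it with zero gains.

At an update in episode $j$, condition on $h_j$ and on the play up to $s$. For each action $a$, draw the gain that $a$ would produce, independently of the agent's actual choice. Its mean is $W^j(s,a)/(2T)$.

Apply Theorem II.3 to these gains. Apply the Azuma–Hoeffding inequality to the gains of each action and to the gains received. Outside an event of probability $(A+2)e^{-\iota}\le2Ae^{-\iota}$, a completed stage satisfies
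$$
\max_a\operatorname*{avg}_jW^j(s,a)-\operatorname*{avg}_j\mathbb D_{\pi^j}(r+\mathbb PU^j)(s)
\le\frac{2T}L\Big(5.15\sqrt{2LA\iota}+\sqrt{2L\iota}\Big)\le18T\sqrt{\frac{A\iota}L}. \tag{4}
$$
A union bound over agents, their own decision states, and at most $K$ stages gives failure probability at most $2NMKe^{-\iota}=p/2$.

**Step 2: Backward induction.** Assume the claim at step $t+1$ for all indices. Then $V^{\star,k}(s)\le\max_a\operatorname{avg}_{j\in\mathcal L^k(s)}W^j(s,a)$. There are three cases.

- If $s\notin\mathcal D_i$, the right side equals $\bar U^k(s)=U^k(s)$.
- If $\beta^k(s)=1$ or $\bar U^k(s)\ge T-t+1$, then $U^k(s)\ge T-t+1\ge V^{\star,k}(s)$.
- Otherwise a stage is complete and $c_t-\bar U^k(s)\ge T$. By (4) and (3), $V^{\star,k}(s)\le\bar U^k(s)+T\beta^k(s)\le U^k(s)$. ∎

*Proof of Theorem IV.1.* Put $\Gamma^k=U^k-V^k\in[0,2T]$. By Lemma B.1, the agent's gain from deviating from $\bar\pi$ is at most $\frac1K\sum_k\Gamma^k(s^1)$. Let $x_k$ be the state updated in episode $k$, and define
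$$
\Sigma_t=\sum_{k:h_k=t}\Gamma^k(x_k),\qquad
\Sigma_t'=\sum_{k:h_k=t}(\mathbb D_{\pi^k}\mathbb P\Gamma^k)(x_k),\qquad
\Sigma_0'=\frac1T\sum_k\Gamma^k(s^1).
$$
Note that $\Sigma_T'=0$.

**Step 1: Total weight of a sample.** By (3),
$$
\Gamma^k(x_k)\le2T\beta^k(x_k)+\operatorname*{avg}_{j\in\mathcal L^k(x_k)}(\mathbb D_{\pi^j}\mathbb P\Gamma^j)(x_k),
$$
and every $j\in\mathcal L^k(x_k)$ has $x_j=x_k$. Sum this over $k$ with $h_k=t$. An episode $j$ in a first stage gets total weight at most $1+L_2/L_1$. An episode in stage $\ell\ge2$ gets total weight at most $L_{\ell+1}/L_\ell$. Both are at most $\omega=1+1/T$, so
$$
\Sigma_t\le2T\sum_{k:h_k=t}\beta^k(x_k)+\omega\Sigma_t'. \tag{5}
$$

**Step 2: Linking consecutive steps.** Given the past, $h_k$ is uniform, and $x_k$ has the law of the state at step $h_k$ under $\pi^k$. So the contributions of episode $k$ to $\Sigma_{t-1}'$ and to $\Sigma_t$ have the same conditional mean. Hence
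$$
\Xi=\sum_{t=1}^T\omega^{t-1}(\Sigma_{t-1}'-\Sigma_t)
$$
is a sum of $K$ martingale differences, each bounded by $2+2eT\le8T$. With probability at least $1-p/2$, we have $\Xi\le8T\sqrt{2K\iota}$ for all agents. By (5),
$$
\Sigma_0'=\Xi+\sum_{t=1}^T\omega^{t-1}(\Sigma_t-\omega\Sigma_t')\le8T\sqrt{2K\iota}+2eT\sum_k\beta^k(x_k). \tag{6}
$$

**Step 3: Sum of bonuses.** For $\ell\ge2$ we have $L_\ell\ge T$, and therefore $L_{\ell+1}\ge(1+\frac1{2T})L_\ell$. If the $v$-th update of a state lies in stage $\ell\ge2$, then
$$
v\le T^2+(2T+1)L_\ell\le7TL_{\ell-1}.
$$
A state $s\in\mathcal D_i$ with $n_s$ updates thus contributes at most $T^2+O\big(\sqrt{T|\mathcal A_i(s)|n_s\iota}\big)$ to $\sum_k\beta^k(x_k)$. Other states contribute nothing. Since $\sum_sn_s\le K$, the Cauchy–Schwarz inequality gives
$$
\sum_k\beta^k(x_k)\le MT^2+O\big(\sqrt{MTK\iota}\big).
$$

**Step 4: Conclusion.** By (6), with probability at least $1-p$, every agent's gain from deviating is at most
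$$
\frac TK\Sigma_0'=O\bigg(\frac{MT^4}K+\sqrt{\frac{MT^5\iota}K}\bigg).
$$
For $\epsilon\le T$ and $K\ge C'MT^5\iota/\epsilon^2$ with $C'$ large enough, this is at most $\epsilon$. ∎
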